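# The Constant Term of the Bayes Risk in Active Anomaly Detection with Switching Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker must locate a known number $L$ of anomalous processes among $M$, probing one at a time. An observation costs $c$, a switch costs $s$, and a wrong decision costs 1. Existing results with switching cost give the minimal Bayes risk up to a factor $1+o(1)$. We determine it up to an additive $o(c)$. For a fixed model whose log-likelihood ratio has finite variance, and for $s=O(c)$, the minimal risk is $-c\log c/I^*+cK(s/c)+o(c)$. Here $K$ is the value of a control problem that does not involve $c$; for an arithmetic log-likelihood ratio, the constant also varies periodically with $\log c$. Deterministic policies attain the expansion. Suppose further that confirming targets and eliminating normal processes have different rates, and that the log-likelihood ratio has exponential moments and is arithmetic or has a density component. Then the remainder is $O(c^{1+\eta})$ for some $\eta>0$, and it stays $o(c)$ as long as $s/c=o(\log(1/c)/\log\log(1/c))$.

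*Index Terms*: Sequential design of experiments, anomaly detection, switching cost, renewal theory.

## 1. INTRODUCTION

We study the search for anomalous processes (targets) among $M$ processes (cells) when moving the probe is costly. Chen, Huang, Feng, Zhao and Hu [1] proposed the Deterministic Bounded Switching (DBS) policy for this problem. For one target and $s=O(c)$, they showed that its Bayes risk and the minimal Bayes risk are both asymptotic to $-c\log c/I^*$.

This leading term does not depend on $s$. A good policy makes a bounded expected number of switches, so the whole effect of the switching cost is of order $c$. Even an estimate with error $O(c)$ cannot tell whether a policy balances switches and observations correctly.

In this paper we identify the term of order $c$. Under a finite variance assumption and for $s=O(c)$, its coefficient is the value of a limiting control problem. Nearly optimal plans for that problem yield deterministic policies in which $c$ only shifts thresholds. The result covers every known number of targets and every positive prior. It covers both cases of the DBS policy and the boundary between them. Off that boundary, and under further regularity, we bound the remainder for all $c$ and $s$. For $s=O(c)$ the bound is smaller than $c$ by a power of $c$.

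**Related Work:** First-order optimality in sequential design goes back to Chernoff [2]. Cohen and Zhao [3] attained it for anomaly detection with a deterministic policy. Switching costs were considered by Vaidhiyan and Sundaresan [4], in [1], and by Lambez and Cohen [5], who allow several probes and targets with $s=O(c)$. All of these results are of first order.

Finer results are known without switching cost. Lorden [6] used renewal theory to obtain $o(c)$-optimal tests when there is no choice of experiment. The closest works to ours are Keener [7] and Lalley and Lorden [8], who studied second-order efficiency in sequential design under regularity conditions. The idea of describing lower-order terms by an auxiliary control problem is theirs, and for $s=0$ Theorem 1 overlaps with their work. Peng and Cheng [9] classify the order of the excess sample size for up to five hypotheses, without distinguishing among bounded excesses. Our function $\ell_B$ below is an instance of the mean-rate cost used in [7], [9]. Liu and Song [10] obtain optimality within $O(1)$ observations when all streams are observed together.

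With a switching cost, the search and the final adjustment of the evidence are linked. A policy must decide how far to push one cell before it has seen the others, because returning costs a further $s$. Our limiting problem therefore contains both stages.

## 2. PROBLEM FORMULATION

Fix $1\le L<M$. The target set $A$ has $L$ elements, and each such set has prior probability $\pi_A>0$. Cell $j$ has *type* $\sigma_j=+$ if $j\in A$ and $\sigma_j=-$ otherwise. A probe returns an independent observation with density $g$ from a target and $f$ from a normal cell. The two laws are distinct and mutually absolutely continuous. Throughout, the log-likelihood ratio (LLR) $X=\log(g/f)$ satisfies
$$E_fX^2+E_gX^2<\infty. \tag{1}$$

A policy $\Gamma$, possibly randomized, stops after $\tau$ probes and $\tau_s$ switches and declares an $L$-set $\delta$. The first probe is not a switch. The Bayes risk is
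$$R(\Gamma)=P_e+cE\tau+sE\tau_s,\qquad P_e=P(\delta\ne A),$$
where $P$ and $E$ average over the prior. Put $R_{\min}=\inf_\Gamma R(\Gamma)$ and $\lambda=s/c$.

We call $X$ *arithmetic* if $X\in d\mathbb Z$ almost surely for some $d>0$. We then take $d$ maximal and set $\mathbb G=d\mathbb Z$. Otherwise we set $\mathbb G=\mathbb R$ and $d=1$. Write
$$-\log c=h+\theta,\qquad h\in\mathbb G,$$
with $\theta\in[0,d)$ in the arithmetic case and $\theta=0$ otherwise.

The *score* $S_j(n)$ is the sum of the LLRs observed in cell $j$ up to time $n$. At scores $x$, the posterior is $p_B(x)\propto\pi_B\exp\sum_{i\in B}x_i$. Define
$$I_+=\frac{D(g\|f)}{L},\quad I_-=\frac{D(f\|g)}{M-L},\quad I^*=\max(I_+,I_-),\quad r_\pm=1-\frac{I_\pm}{I^*},$$
$$G_A(x)=\frac1L\sum_{i\in A}x_i-\frac1{M-L}\sum_{j\notin A}x_j,\qquad 
\Phi_A(x)=\sum_{i\in A,\ j\notin A}\frac{\pi_{(A\setminus\{i\})\cup\{j\}}}{\pi_A}e^{x_j-x_i}.$$
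Let $N_\pm$ count the probes of cells of type $\pm$ up to an integrable stopping time $T$. Wald's identity gives
$$ET=E\big[r_+N_++r_-N_-+G_A(S(T))/I^*\big]. \tag{2}$$

## 3. THE DETERMINISTIC SHIFTED THRESHOLD POLICY

Call a direction $\sigma\in\{+,-\}$ *efficient* if $r_\sigma=0$. There are three possibilities.

- **Case I:** $I_+>I_-$. Confirming targets is efficient.
- **Case II:** $I_+<I_-$. Eliminating normal cells is efficient.
- **Boundary case:** $I_+=I_-$. Both are efficient.

The *oriented walk* of a cell of type $\sigma$ is $\sigma$ times the partial sums of its LLRs. It has positive drift. Let $\nu_\sigma$ be the limiting law of its overshoot on first reaching $[z,\infty)$, as $z\to\infty$ in $\mathbb G$. We write $|\cdot|$ for the $\ell^1$ norm.

### 3.1 The limiting problem

The hidden set $A$ has law $\pi$. The controller keeps a vector $y\in\mathbb R^M$, initially $0$, and a set $F$ of *certified* cells, initially empty. There are two kinds of action.

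- **Probe $j$.** Pay $r_{\sigma_j}$. The outcome is one LLR of cell $j$, which is added to $y_j$.
- **Run $(j,\sigma,a,u)$**, where $j\notin F$, $\sigma$ is efficient, $a$ is a positive integer and $u\in d\mathbb Z$. Fresh LLRs of cell $j$, each costing $r_{\sigma_j}$, are summed until $\sigma$ times their sum is at most $-a$.
  - If this happens, the run *fails*. Its outcome is the sum, which is added to $y_j$.
  - If it never happens, the run *succeeds*. Its outcome is an independent $\xi\sim\nu_\sigma$, cell $j$ joins $F$, and $y_j$ is reset to $\sigma(u+\xi)$.

The controller sees outcomes and whether runs succeed, but not the costs $r_{\sigma_j}$. Almost surely, success occurs only if $\sigma_j=\sigma$, so a successful run is free. After the first success, only its direction $\sigma$ is *permitted*; before it, every efficient direction is. A change of cell between consecutive actions costs $\lambda$.

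The state is *complete* when $|F|=L$ for $\sigma=+$, or $|F|=M-L$ for $\sigma=-$. The set $A$ is then known. The controller may stop only in a complete state, and pays
$$\Psi(y)=G_A(y)/I^*+e^\theta\Phi_A(y).$$

A *plan* is a possibly randomized rule for choosing actions and stopping, such that the number of actions and $\sup|y|$ are integrable. Define
$$K(\lambda,\theta)=\inf_{\text{plans}}E[\text{total cost}],\qquad K(\lambda)=K(\lambda,0). \tag{3}$$
This problem does not involve $h$. Its state stands for the score vector $y+\sigma h\mathbf 1_F$.

### 3.2 The policy

A *rounded plan* is a deterministic plan that reads each success outcome $\xi$ only through $\lfloor q\xi\rfloor$, for a fixed positive integer $q$. The Deterministic Shifted Threshold (DST) policy is specified by a rounded plan and an integer horizon $n_0$.

**Selection rule.** Carry out the plan on the actual cells. In a run $(j,\sigma,a,u)$, probe cell $j$ until the run fails or $\sigma S_j\ge h+u$. In the latter event, report success with outcome $\sigma S_j-h-u$.

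**Stopping and decision rules.** When the plan stops, declare $F$ if $\sigma=+$ and its complement if $\sigma=-$.

**Safeguard.** The plan is *cut* if it asks for more than $n_0$ actions, or asks for a run with $\max(a,|u|)>n_0$, or receives an outcome of absolute value at least $n_0$. The policy then uses the following rule.

**Window rule.** For an $L$-set $B$, put
$$\ell_B(x,w)=\sum_{i\in B}\frac{(w+h-x_i)^+}{D(g\|f)}+\sum_{j\notin B}\frac{(x_j-w)^+}{D(f\|g)},\qquad \ell_B(x)=\min_w\ell_B(x,w).$$
Order the current scores as $x_{(1)}\ge\dots\ge x_{(M)}$, and let $B^*$ index the largest $L$. If $x_{(L)}-x_{(L+1)}\ge h$, declare $B^*$.

Otherwise choose a minimizer $w$ of $\ell_{B^*}(x,\cdot)$ in $[x_{(L)}-h,\,x_{(L+1)}]$. One exists, because the function is nonincreasing to the left of this interval and nondecreasing to its right. In round $t=1,2,\dots$, probe each cell in turn for as long as its score lies in $(w-t,\,w+h+t)$. Stop after the first round that leaves exactly $L$ scores above the window, and declare those cells.

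## 4. ASYMPTOTIC ANALYSIS

The model $(f,g,M,L,\pi)$ is fixed in all statements.

**Theorem 1 (Constant term).** *Assume (1) and fix $\bar\lambda<\infty$. The function $K$ is finite and continuous. As $c\to0$, uniformly over $0\le s\le\bar\lambda c$,*
$$R_{\min}=c\left[\frac h{I^*}+K(\lambda,\theta)+o(1)\right]. \tag{4}$$
*In particular, for nonarithmetic $X$,*
$$R_{\min}=\frac{-c\log c}{I^*}+cK(s/c)+o(c).$$
*For every $\varepsilon>0$ there is a finite list of rounded plans and horizons, independent of $c$, with the following property. For all small $c$ and all $s\le\bar\lambda c$, one of the resulting DST policies, selected by $(\lambda,\theta)$ alone, has risk at most $R_{\min}+\varepsilon c$.*

*Proof:* The details are in Appendices 2 and 3. For the lower bound, a plan simulates the Bayes policy and replaces a stretch of each long walk by a run. For the upper bound, the outcomes seen by a DST policy converge to those of its plan. ∎

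Letting $\varepsilon$ decrease slowly with $c$ gives DST policies with risk $R_{\min}+o(c)$.

**Theorem 2 (Remainder).** *Assume in addition that:*

1. *$I_+\ne I_-$;*
2. *$E_ge^{tX}+E_fe^{-tX}<\infty$ for some $t>0$;*
3. *$X$ is arithmetic, or its law has a nonzero absolutely continuous component.*

*There are $C,\eta>0$, depending only on the model, such that for all $0<c<1$ and $s\ge0$,*
$$\left|R_{\min}-\frac{ch}{I^*}-cK(\lambda,\theta)\right|\le C(1+\lambda)^3\,c^{\,1+\eta/(1+\lambda)}. \tag{5}$$

The proof is in Appendix 4. For $s=O(c)$, the remainder is $O(c^{1+\eta'})$ for some $\eta'>0$. Hence no further term of the form $c/|\log c|^k$ occurs. The remainder is $o(c)$ whenever $\lambda=o(h/\log h)$.

**Corollary 1.** *Assume (1), let $X$ be nonarithmetic, and fix $\lambda$. Every family of policies with risk $R_{\min}+o(c)$ satisfies $P_e\sim c/I^*$. Moreover, as $\alpha\to0$,*
$$\inf_{P_e\le\alpha}E[\tau+\lambda\tau_s]=\frac{\log(1/\alpha)-1-\log I^*}{I^*}+K(\lambda)+o(1).$$

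*Proof:* Evaluate the given policy at costs $(tc,ts)$, for fixed $t>0$, and bound this risk below by (4). Subtracting $t$ times its risk at $(c,s)$ gives
$$(1-t)P_e\ge-\frac{tc\log t}{I^*}+o(c).$$
Letting $t\to1$ from each side proves the first claim.

For the second claim, the lower bound follows from (4) with $c=I^*\alpha$. For the upper bound, take the Bayes policy for $c=tI^*\alpha$ with $t<1$. It has $P_e\sim t\alpha$, so it is eventually feasible. Apply (4) and let $t\uparrow1$. ∎

## 5. EXAMPLES

Theorem 1 covers the Poisson models simulated in [1]. Theorem 2 covers Gaussian mean shifts with $M\neq2L$.

**The DBS policy need not attain (4).** Take $M=2$, $L=1$, a uniform prior and a Gaussian mean shift. Both cells give the same experiment about $S_1-S_2$, so switching is useless and $R_{\min}$ does not depend on $s$. The DBS policy is in its first case and must probe the cell it declares. It therefore switches with probability at least $1/2-o(1)$. Its risk exceeds $R_{\min}$ by at least $(1/2-o(1))s$, which is not $o(c)$ for fixed $\lambda>0$.

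**Some restriction on $s/c$ is necessary.** Take $M=2$, $L=1$, a uniform prior and $I_+>I_-$. Every plan must certify the target, so $K(\lambda,\theta)\ge\lambda/2-C$. A sequential probability ratio test on one cell has risk $O(ch)$ for every $s$. Thus (4) fails once $\lambda/h$ is large. The range $\lambda=o(h/\log h)$ is therefore best possible up to the factor $\log h$.

## 6. CONCLUSION

For a fixed model with finite LLR variance and $s=O(c)$, we determined the minimal Bayes risk within $o(c)$ and gave deterministic policies attaining this accuracy. Under the assumptions of Theorem 2, the remainder is then smaller by a power of $c$. The constant $K$ is characterized by (3), and we have no closed form for it in general. The rate of convergence in the boundary case, and the constant term when $s$ is of order $c\log(1/c)$, are not settled here.

## APPENDIX

Constants $C,\eta>0$ depend only on the model and may change from line to line. In Appendices 2 and 3 they may also depend on $\bar\lambda$. We treat $h\in\mathbb G\cap[0,\infty)$, $\theta\in[0,d]$ and $\lambda$ as separate parameters, with $c=e^{-h-\theta}$. Put
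$$\Lambda=1+\lambda,\qquad W(h)=R_{\min}/c-h/I^*.$$

### 1) Preliminary Estimates

We use three standard facts about oriented walks.

**(F1)** The probability of ever reaching $(-\infty,-z]$ is at most $e^{-z}$. This is the maximal inequality for the likelihood ratio martingale.

**(F2)** Under (1), the overshoots over levels $z>0$ have bounded means [11]. Hence the passage time has mean at most $C(1+z)$. As $z\to\infty$ in $\mathbb G$, the overshoot laws converge weakly to $\nu_\sigma$, and their means converge to its mean. The law $\nu_\sigma$ has a density if $\mathbb G=\mathbb R$ [12, Ch. 3].

**(F3)** Under assumptions 2 and 3 of Theorem 2, the overshoot law at $z\in\mathbb G$ is within $Ce^{-\eta z}$ of $\nu_\sigma$ in total variation. This is the exponential renewal theorem ([13, Ch. VII]; for arithmetic laws, Kendall's theorem [14, Thm. 15.1.1]). It is applied to the ladder heights, which inherit both assumptions.

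Costs are nonnegative and the original problem has finitely many actions. Hence a stationary Bayes policy $\Gamma^*$ exists that is optimal from every state [15]. Let $V(x)$ be its remaining risk at scores $x$, divided by $c$. We suppress the current cell, since our bounds hold for each choice of it. Put
$$\beta(x)=1-\max_Bp_B(x),\qquad \ell(x)=\sum_Bp_B(x)\ell_B(x).$$

**Lemma 1.** *The following hold with constants independent of $h,\theta,\lambda$.*

(i) *$\ell(0)=h/I^*$, $\;|\ell(x)-\ell(x')|\le C(1+|x-x'|)$, and $0\le\ell(x)\le C+\min\{Ch,\ \beta(x)/(2c)\}$.*

(ii) *Under every policy, $n+\ell(S(n))$ stopped at $\tau$ is a submartingale.*

(iii) *The window rule has remaining risk at most $c(\ell(x)+C\Lambda)$. Its error probability is at most $Ce^{-h}$, and its expected number of switches is at most $C$.*

(iv) *$\ell-C\le V\le\ell+C\Lambda$. In particular, $|W(h)|\le C\Lambda$.*

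(v) *Under $\Gamma^*$, $\beta(S(\tau))\le C\Lambda c$ and $E\tau^2\le C(h+\Lambda)^2$.*

*Proof:* (i) At $x=0$ the minimum over $w$ is attained at $0$ or $-h$, which gives $\ell(0)=h/I^*$.

Let $\gamma_B=\sum_{B^*}x_i-\sum_Bx_i\ge0$. Exchanging the coordinates in $B\setminus B^*$ with those in $B^*\setminus B$ moves $x$ by $2\gamma_B$. Hence
$$|\ell_B(x,w)-\ell_{B^*}(x,w)|\le C\gamma_B,\qquad \sum_Bp_B\gamma_B\le C\sum_B\gamma_Be^{-\gamma_B}\le C. \tag{6}$$
Thus $|\ell-\ell_{B^*}|\le C$. The function $\ell_{B^*}(x)$ is Lipschitz in the ordered scores, which proves the second claim.

With $v=x_{(L)}-x_{(L+1)}$, we have $\ell_{B^*}(x)\le C(h-v)^+$. Comparing $B^*$ with the set obtained by exchanging the $L$th and $(L+1)$th cells gives $\beta(x)\ge e^{-v}/C$. So $\ell\le C+C\log^+(\beta/c)$, and the third claim follows.

(ii) The function $\ell_B$ is convex, being a partial minimum of a jointly convex function. Under hypothesis $B$, adding the mean increment of any probe lowers it by at most 1. Apply Jensen's inequality and average over the posterior.

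(iii) At termination the $L$th and $(L+1)$th scores differ by at least $h$, so the posterior error is at most $Ce^{-h}$. Suppose the rule does not stop at once, and fix hypothesis $B$. Initially,
$$x_i\ge w-\gamma_B\quad(i\in B),\qquad x_j\le w+h+\gamma_B\quad(j\notin B).$$
Let $Z$ be the largest future fall of any oriented walk below its current value. A round $t>\gamma_B+Z$ leaves exactly $B$ above the window. By (F1), the number $T$ of rounds has an exponential tail and $E_BT\le C+\gamma_B$.

The final score of $i\in B$ is at most the larger of $x_i$ and $w+h+T$ plus its upper overshoots summed over the rounds. By (F2), that sum has mean at most $CE_BT$. The symmetric statement holds for $j\notin B$. Wald's identity therefore bounds the expected number of probes by $\ell_B(x,w)+C(1+\gamma_B)$. There are at most $MT$ switches. Now average over $B$ using (6).

(iv) The upper bound follows from (iii). By (i) and (ii),
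$$V(x)\ge E[\tau+\beta(S(\tau))/c]\ge E[\tau+\ell(S(\tau))]-C\ge\ell(x)-C.$$

(v) At stopping, $\beta/c=V\le\beta/(2c)+C\Lambda$. Also,
$$E\tau^2\le2E\sum_{n<\tau}(\tau-n)\le2(\sup V)^2.\qquad∎$$

For $\Gamma^*$, define
$$m_\sigma=\min_{j:\sigma_j=\sigma}\sigma S_j(\tau),$$
$$Y=r_+N_++r_-N_-+\lambda\tau_s+\frac{G_A(S(\tau))-h}{I^*}+\mathbf 1_{\{\delta=A\}}\frac{\Phi_A(S(\tau))}c .$$
We have $1-p_\delta\ge p_\delta\Phi_\delta$, and $p_\delta$ is bounded below. Thus (2) and Lemma 1(v) give
$$EY\le W(h),\qquad \Phi_\delta(S(\tau))\le C\Lambda c,\qquad m_++m_-\ge h-\log(C\Lambda)\ \text{ on }\{\delta=A\}. \tag{7}$$
Let $U$ be the sum of the absolute values of all observed LLRs. Centering these values given $A$ and using the martingale isometry gives $EU^2\le CE\tau^2$. Therefore
$$EU^2\le C(h+\Lambda)^2,\qquad EY^2\le C\Lambda^2(h+\Lambda)^2. \tag{8}$$

### 2) The Lower Bound on the Bayes Risk

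**Lemma 2.** *From any state of the limiting problem, one can finish with expected remaining cost at most $C(1+|y|)$, under each hypothesis consistent with the state. From a complete state, one can finish with expected remaining cost at most*
$$G_A(y)/I^*+\min\{e^\theta\Phi_A(y),\ C+C\log^+\Phi_A(y)\}. \tag{9}$$
*The number of further actions and the further supremum of $|y|$ have means at most $C(1+|y|)$.*

*Proof:* In a complete state, stopping gives the first entry of the minimum. Alternatively, probe each certified cell until $\sigma y_j$ has risen by $t=\log^+\Phi_A(y)$. These probes are free and need at most $M$ switches. They bring $\Phi_A$ to at most 1, and by (F2) they raise $G_A$ by at most $t+C$ in mean. This proves (9).

In an incomplete state, fix a permitted $\sigma$ and cycle through the uncertified cells with runs $(j,\sigma,1,0)$. By (F1), a run on a cell of type $\sigma$ succeeds with probability at least $1-e^{-1}$. By (F1) and (F2), each run has bounded expected cost and bounded expected absolute outcome. A complete state is thus reached after $O(1)$ runs in mean, with $|y|$ increased by $O(1)$ in mean. Now apply (9). The last claim follows from Wald's identity. ∎

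The inequality of arithmetic and geometric means gives $\Phi_A\ge e^{-G_A}/C$. Hence
$$\Psi\ge\Phi_A/2-C. \tag{10}$$
Together with Lemma 2, this shows that $K$ is finite. As an infimum of affine functions of $(\lambda,e^\theta)$, it is concave and upper semicontinuous in these variables. It is therefore continuous on closed rectangles [16, Thm. 10.2].

**Proposition 1.** *$W(h)\ge K(\lambda,\theta)-o(1)$ as $h\to\infty$, uniformly in $\lambda\le\bar\lambda$ and $\theta$.*

*Proof:* **Step 1: typical paths of $\Gamma^*$.** Put $Q=G_A(S(\tau))-m_+-m_-\ge0$. Final scores of cells of the same type differ by at most $MQ$.

By (8) and the Cauchy–Schwarz inequality, an event of probability $O(e^{-\sqrt h})$ contributes $o(1)$ to the means of $|Y|$, $\tau$ and $U$. The event $\{\delta\ne A\}$ is such an event. Hence (7) and $W\le C$ give
$$E[r_+N_++r_-N_-]\le C,\qquad E[Q;\ \delta=A]\le C.$$
In particular, $E|m_\sigma|\le C$ if $\sigma$ is not efficient.

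Draw $b$ uniformly from $[h/5,h/4]$, independently of everything else. Let $\mathcal E$ be the event that:

- (a) $\delta=A$, $Q\le\sqrt h$, and $m_\sigma\le\sqrt h$ for any inefficient $\sigma$;
- (b) every observed LLR has absolute value at most $\sqrt h$;
- (c) no oriented score $\sigma_jS_j$ falls $\sqrt h$ below an earlier value;
- (d) $|m_\pm-b|>(M+1)\sqrt h$.

Then $P(\mathcal E)\to1$. Indeed, (a) follows from Markov's inequality. Condition (b) fails with probability at most $E\tau$ times the larger of the two tail probabilities of $|X|$ at $\sqrt h$, which is $o(1)$ by (1). By (F1), condition (c) fails with probability at most $M(E\tau+1)e^{-\sqrt h}$. Condition (d) fails with probability $O(h^{-1/2})$.

On $\mathcal E$, for large $h$, some efficient direction has $m_\sigma\ge h/3>b$, by (a) and (7). Moreover,
$$\text{if }\sigma S_j(n)\ge b\text{ for some }n\le\tau,\text{ then }\sigma_j=\sigma\text{ and }m_\sigma>b+3\sqrt h. \tag{11}$$
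To see this, note that (c) forces $\sigma_j=\sigma$ and $\sigma S_j(\tau)\ge b-\sqrt h$. Then (a) gives $m_\sigma\ge b-(M+1)\sqrt h$, and (d) gives (11).

**Step 2: a plan that simulates $\Gamma^*$.** Fix $k>0$. By (F2), the overshoot $\xi'$ over any level $z\ge k$ in $\mathbb G$ has a quantile coupling with $\xi\sim\nu_\sigma$ such that $E|\xi-\xi'|\le\omega(k)$. Here $\omega(k)\to0$ as $k\to\infty$.

The plan draws $b$ and runs a copy of $\Gamma^*$, whose scores we still denote by $S$. It answers each request for an observation by a probe, with the following exception.

Suppose $\Gamma^*$ requests an uncertified cell $j$ with $\sigma S_j\ge b$ for a permitted $\sigma$. The plan chooses $u\in d\mathbb Z$ with
$$z:=h+u-\sigma S_j\in[k,k+d)$$
and makes the run $(j,\sigma,\lceil\sqrt h\rceil,u)$. On success with outcome $\xi$, it generates an artificial *block* of LLRs. The block has the law of a type-$\sigma$ stream stopped when its oriented walk first reaches $z$. Its overshoot $\xi'$ is coupled to $\xi$ as above. Requests for cell $j$, starting with the current one, are answered from the block until it is used up, and by probes afterwards.

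When $\Gamma^*$ stops, the plan fixes a permitted $\sigma$. On each uncertified cell to which $\delta$ assigns type $\sigma$, it makes a *final run* $(j,\sigma,\lceil\sqrt h\rceil,u)$ with $|h+u-\sigma S_j(\tau)|\le d$. It then finishes by Lemma 2. If any of the runs above fails, it goes to Lemma 2 immediately. This rule meets the integrability requirements for a plan.

The same joint law can be generated in another order. First generate the streams read by $\Gamma^*$, with their true laws. For a block in a cell of the correct type, draw $\xi$ from its conditional law given that block. Use independent observations inside the runs. A run on a cell of the wrong type fails, so no block of the wrong type is ever read. Consequently the simulated path has exactly the law of $\Gamma^*$ and is independent of $b$. It is also defined after a failure.

**Step 3: the cost of the plan.** Let $\mathcal B$ be the event that $\delta\ne A$ or that a run fails before Lemma 2 is invoked. There are at most $M$ such runs. A run on the correct type fails with probability at most $e^{-\sqrt h}$. A run on the wrong type requires $\delta\neq A$ or an oriented score at most $-b$. Thus $P(\mathcal B)\le Ce^{-\sqrt h}$.

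On $\mathcal B$, Lemma 2 bounds the conditional expected total cost by
$$C\Big(1+h+k+\tau+U+\sum\xi\Big)$$
plus $C$ times the cost and absolute outcome of the failed run, if any. By (F1) and (F2), the failed run contributes $O(\sqrt h\,e^{-\sqrt h})$ in mean. Each $\xi$ has one of two fixed integrable laws. With (8), the contribution of $\mathcal B$ is $o(1)$.

Off $\mathcal B$, the state is complete when Lemma 2 is invoked. At that moment put
$$\Delta=|y+\sigma h\mathbf 1_F-S(\tau)|.$$
Then
$$G_A(y)\le G_A(S(\tau))-h+\Delta,\qquad e^\theta\Phi_A(y)\le e^{\Delta}\Phi_A(S(\tau))/c\le Ce^\Delta .$$
Use the first entry of (9) if $\Delta\le1$ and the second otherwise. The remaining cost is at most
$$\frac{G_A(S(\tau))-h}{I^*}+\frac{\Phi_A(S(\tau))}c+C\Delta.$$
Apart from the final runs, the cells visited form a subsequence of those requested by $\Gamma^*$. Successful runs are free. The total cost is therefore at most $Y+C\Delta$, plus $\lambda M$ if a final run is made.

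Now consider $\mathcal E\setminus\mathcal B$. A cell first reaching $\sigma S_j\ge b$ has $\sigma S_j\le b+\sqrt h$, so by (11) it is requested again. Hence a first run takes place during the simulation; let $\sigma$ be its direction. For the same reason, every cell of type $\sigma$ triggers a run. Each uses up its block, because $b+\sqrt h+k+d<m_\sigma$ for large $h$. Thus no final run is made, and $\Delta\le\sum|\xi-\xi'|$.

Outside $\mathcal E\cup\mathcal B$, a final run adds at most $d+\xi$ to $\Delta$. An unfinished block adds at most $k+d+\xi+Z$, where $Z$ is its largest fall below its starting point. For fixed $k$ these variables are uniformly integrable, by (F1). Since $P(\mathcal E^c)\to0$,
$$E[\Delta;\mathcal B^c]\le M\omega(k)+o(1).$$
We conclude that
$$K\le EY+C\omega(k)+o(1)\le W(h)+C\omega(k)+o(1).$$
All estimates are uniform in $(\lambda,\theta)$. Let $h\to\infty$ and then $k\to\infty$. ∎

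### 3) Asymptotic Optimality of the DST Policy

**Lemma 3.** *The infimum (3) is unchanged when restricted to rounded plans.*

*Proof:* Take a plan of finite cost. Instead of each outcome $\xi$, give it a draw from $\nu_\sigma$ conditioned on having the same value of $\lfloor q\xi\rfloor$. The law of its actions is unchanged. The true final $y$ differs from the one computed by the plan by at most $M/q$. The cost rises by at most
$$\frac M{qI^*}+(e^{M/q}-1)\,e^\theta E\Phi_A(y),$$
which tends to zero as $q\to\infty$, since $E\Phi_A(y)<\infty$ by (10). Finally, fix all auxiliary random numbers at a value for which integrability holds and the conditional cost is at most its average. ∎

**Proposition 2.** *Fix $(\lambda,\theta)$ and a rounded plan of finite expected cost $J$. Its DST policy $\Gamma_{h,n_0}$ satisfies*
$$\limsup_{n_0\to\infty}\ \limsup_{h\to\infty}\ \big[R(\Gamma_{h,n_0})/c-h/I^*\big]\le J.$$

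*Proof:* Fix $n_0$. Let $T$ be the time at which the plan stops or is cut. Put $y^h=S(T)-\sigma h\mathbf 1_F$, where $\sigma$ is any efficient direction if $F$ is empty. Let $H^h$ be the value of $r_+N_++r_-N_-+\lambda\tau_s$ at time $T$.

**Step 1: convergence of the outcomes.** Before the cut, uncertified scores have absolute value at most $n_0^2$. Compare an actual run with the limiting run on the same observations. If the limiting run fails, the two coincide for all large $h$.

In a cell of type $\sigma$, the actual overshoot converges in law to $\nu_\sigma$ and is asymptotically independent of success. To see this, condition on the first $t$ observations and apply (F2). Then let $t\to\infty$, noting that the probability of a failure after step $t$ tends to zero. In a cell of the other type, (F1) bounds both the probability of success and the mean outcome on that event by $e^{-(h-n_0-n_0^2)}$.

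Either $\nu_\sigma$ has a density, or all overshoots lie in $d\mathbb Z$. In both situations, success outcomes rounded to any fixed mesh converge in total variation. Induction over the $n_0$ actions shows that $(A,H^h,y^h,\mathbf 1_{\rm cut})$ converges in law to its counterpart for the cut plan in the limiting problem.

The variables $H^h$ and $|y^h|$ are uniformly integrable. Indeed, run costs and failure outcomes are dominated by those of the limiting runs. Success outcomes are controlled by (F2) and the exponential bound above.

**Step 2: the risk.** By (2) and Lemma 1(iii),
$$\frac Rc-\frac h{I^*}\le E\Big[H^h+\frac{G_A(S(T))-h}{I^*}+\mathbf 1_{\rm stop}\frac{1-p_\delta(S(T))}c+\mathbf 1_{\rm cut}\big(\ell_A(S(T))+C\big)\Big].$$
We replaced $\ell$ by $\ell_A$ because the cut is an observable event.

If the plan stops uncut, then $|y^h|\le2n_0^2$. Sets differing from $\delta$ by two or more exchanges have posterior odds $O(e^{-2h})$. Hence, uniformly on this event,
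$$\frac{1-p_\delta(S(T))}c\le e^\theta\Phi_\delta(y^h)+o(1).$$
A wrong certification has probability $O(e^{-h})$ and so contributes $o(1)$.

Suppose all certifications are correct. On stopping, the terms after $H^h$ total at most $\Psi(y^h)+o(1)$. At a cut they total at most $C(1+|y^h|)$, with $C$ independent of $n_0$. This holds because $G_A$ and $\ell_A$ are Lipschitz and
$$G_A(\sigma h\mathbf 1_F)/I^*+\ell_A(\sigma h\mathbf 1_F)\le h/I^*.$$
For the last inequality, take $w=0$ if $\sigma=+$ and $w=-h$ if $\sigma=-$.

By Step 1 and (10), the inner upper limit is at most
$$J+C\,E\big[(1+\sup|y|)\mathbf 1_{\rm cut}\big],$$
computed in the limiting problem. The plan stops after finitely many actions, so $P({\rm cut})\to0$ as $n_0\to\infty$. Integrability of $\sup|y|$ completes the proof. ∎

*Proof of Theorem 1:* Fix $(\lambda_0,\theta_0)$. Lemma 3 and Proposition 2 give a DST policy with $R/c-h/I^*\le K(\lambda_0,\theta_0)+\varepsilon$ for large $h$. For this policy,
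$$R/c=E\tau+\lambda E\tau_s+e^\theta e^hP_e.$$
Both $E\tau_s$ and $e^hP_e$ are bounded in $h$, by Lemma 1(iii) and Step 2 above. Since $K$ is continuous, the same policy has $R/c-h/I^*\le K(\lambda,\theta)+2\varepsilon$ on a neighborhood of $(\lambda_0,\theta_0)$. Finitely many such neighborhoods cover $[0,\bar\lambda]\times[0,d]$. Together with Proposition 1, this proves the theorem. ∎

### 4) The Remainder

Assume the hypotheses of Theorem 2, and let $\sigma$ be the unique efficient direction. Constants are again independent of $\lambda$. In Lemma 4 and Proposition 3 we take $h\ge C_0\Lambda$, with $C_0$ large.

**Lemma 4.** *With probability at least $1-Ce^{-\eta h/\Lambda}$, the Bayes policy has $\delta=A$, $\tau\le Ch$ and $m_\sigma\ge3h/4$.*

*Proof:* By Lemma 1(ii), we have the Doob decomposition
$$n\wedge\tau+\ell(S(n\wedge\tau))=h/I^*+\mathcal M_n+\sum_{t<n}a_t.$$
Here $\mathcal M$ is a martingale, and $a_t\ge0$ is measurable with respect to the history $\mathcal F_t$ and vanishes for $t\ge\tau$. By Lemma 1(i) and (iv), on $\{\tau>n\}$,
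$$E\Big[\sum_{t\ge n}a_t\,\Big|\,\mathcal F_n\Big]\le V(S(n))+C-\ell(S(n))\le C\Lambda.$$
We apply the classical moment argument of Khas'minskii. Start from
$$\Big(\sum_ta_t\Big)^k\le k!\sum_{t_1\le\dots\le t_k}a_{t_1}\cdots a_{t_k}$$
and condition successively. This gives $E(\sum_ta_t)^k\le k!(C\Lambda)^k$. Thus, for fixed $\kappa>0$,
$$P\Big(\sum_ta_t\ge\kappa h/2\Big)\le2e^{-\eta h/\Lambda}.$$

By Lemma 1(i), the increments of $\mathcal M$ have uniformly bounded conditional exponential moments. Put $t_0=\lceil h/I^*+\kappa h\rceil$. The Chernoff bound gives $P(\mathcal M_{t_0}\ge\kappa h/2)\le e^{-\eta h}$. Since $\ell\ge0$, it follows that $P(\tau>t_0)\le Ce^{-\eta h/\Lambda}$.

Outside a further event of probability $Ce^{-\eta h}$, we have $\delta=A$, and every oriented walk stays within $\kappa h$ of its mean for its first $t_0$ steps. Then (7) gives
$$h-\log(C\Lambda)\le G_A(S(\tau))\le I^*(t_0-r_{-\sigma}N_{-\sigma})+2\kappa h.$$
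Since $r_{-\sigma}>0$, for large $C_0$ we obtain $N_{-\sigma}\le C\kappa h$ and hence $m_{-\sigma}\le C\kappa h$. These two constants do not depend on $\kappa$. Taking $\kappa$ small and using (7) again gives $m_\sigma\ge3h/4$. ∎

**Proposition 3.** *For $h'=h\pm d$, with the same $\lambda$ and $\theta$,*
$$W(h')\le W(h)+Ch\Lambda e^{-\eta h/\Lambda}.$$

*Proof:* We build a policy for $c'=e^{-h'-\theta}$ that simulates the Bayes policy $\Gamma^*$ for $h$. Its actual scores are $S'$, and the simulated scores are $S$. Fix $z\in\mathbb G\cap[h/2,h/2+d]$.

Observations are passed on unchanged, except when $\Gamma^*$ first requests a given cell $j$ with $\sigma S_j\ge h/4$. That cell is then *treated* as follows.

1. If $\sigma S_j>h/3$, abort.
2. Probe cell $j$ until $\sigma S'_j\ge z+h'-h$.
3. Generate a type-$\sigma$ block that carries $\sigma S_j$ to its first passage over $z$. Couple its overshoot maximally with the actual one, using the laws for type $\sigma$. If the overshoots differ, abort.
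4. Answer requests for cell $j$ from the block until it is used up.

Also abort if the number of actual probes reaches $C_1h$, for a large constant $C_1$. When $\Gamma^*$ stops, adopt its decision if the treated cells are exactly those to which it assigns type $\sigma$ and all blocks are used up. Otherwise abort. On aborting, use the window rule, whose remaining risk is at most $Chc'$.

As in Proposition 1, the simulated path can be realized as a path of $\Gamma^*$. Each of the following events has probability at most $Ce^{-\eta h/\Lambda}$:

- the conclusion of Lemma 4 fails;
- a cell of type $-\sigma$ reaches $\sigma S_j\ge h/4$, by (F1);
- one of the first $Ch$ simulated LLRs exceeds $h/12$ in absolute value;
- two coupled overshoots differ in a cell of type $\sigma$, by (F3), since both passage distances are at least $h/6-d$;
- an actual passage in a cell of type $\sigma$ takes more than a large constant times $h$ steps, by the Chernoff bound.

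If none occurs, every cell of type $\sigma$ is treated and uses up its block, since $m_\sigma\ge3h/4>z$. There is then no abort, and $\delta=A$.

When there is no abort, $S'=S(\tau)+\sigma(h'-h)\mathbf 1_F$, where $F$ is the set of treated cells. Hence
$$G_\delta(S')-h'=G_\delta(S(\tau))-h,\qquad \Phi_\delta(S')/c'=\Phi_\delta(S(\tau))/c\le C\Lambda.$$
Sets differing from $\delta$ by two or more exchanges have total odds at most $C\Phi_\delta(S')^2$. Therefore
$$\frac{1-p_\delta(S')}{c'}\le\frac{\Phi_\delta(S(\tau))}c+C\Lambda^2e^{-h}.$$

At the time of stopping or aborting, let $Y'$ be
$$r_+N'_++r_-N'_-+\lambda\tau'_s+\frac{G_A(S')-h'}{I^*}$$
plus the remaining risk divided by $c'$. By (2), $W(h')\le EY'$.

If there is no abort and $\delta=A$, the new policy makes the same probes of type $-\sigma$ as $\Gamma^*$ and no more switches. On this event, $Y'\le Y+C\Lambda^2e^{-h}$. By (8) and the cap $C_1h$, both $Y$ and $Y'$ have second moments at most $Ch^2\Lambda^2$. Apply the Cauchy–Schwarz inequality on the complementary event, and use $EY\le W(h)$. ∎

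*Proof of Theorem 2:* Proposition 3, used in both directions, gives for $h\ge C_0\Lambda$
$$|W(h+d)-W(h)|\le Ch\Lambda e^{-\eta h/\Lambda}\le C\Lambda^2e^{-\eta h/(2\Lambda)}.$$
For each fixed $(\lambda,\theta)$, Theorem 1 gives $W(h+kd)\to K(\lambda,\theta)$ as $k\to\infty$. Summing the geometric series yields
$$|W(h)-K(\lambda,\theta)|\le C\Lambda^3e^{-\eta h/(2\Lambda)}.$$
For $h<C_0\Lambda$, the same bound follows from $|W|\le C\Lambda$ and its limit $|K|\le C\Lambda$. Since $h\ge-\log c-d$, this is (5). ∎
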